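# A Two-Thirds Law for the Influence of Outliers on Diffusion Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion posterior sampling (DPS) solves a Bayesian inverse problem by adding a likelihood gradient to a reverse diffusion. Yang et al. (2026) measure its sensitivity to outliers by the posterior influence function (PIF), which they bound by a multiple of $M^2$ for an outlier of size $M$. We determine how fast the PIF actually grows when the prior has compact support and its score is exact. The order always lies between $\log M$ and $M$, so the quadratic rate is never attained. It is $M^{2/3}$ for densities bounded above and below on a convex body, in every dimension and for every linear measurement model. The same exponent holds on manifolds in generic directions. For smooth, strongly convex supports we find the leading constant, which depends on the prior through one number. The analysis covers every Lipschitz guidance rule. It gives a necessary and sufficient condition for outlier robustness, and the exact breakdown point of quantile-calibrated robust guidance.

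## 1 Introduction

A Bayesian inverse problem (BIP) asks for the law of an unknown $x$ given a measurement $y=Fx+\epsilon$. Diffusion models supply expressive priors for such problems (Song et al., 2021), but their intermediate likelihoods are intractable. DPS (Chung et al., 2023) evaluates the likelihood at the Tweedie estimate of $x$ and follows its gradient. For a Gaussian likelihood this gradient is linear in the residual, so one corrupted measurement can exert an arbitrarily large force. Robust solvers have been proposed in response (Yang et al., 2026; Zheng et al., 2026).

**On the Size of the Influence.** The PIF is the Kullback–Leibler (KL) divergence between the outputs for a clean and a contaminated measurement. It is quadratic in the contamination for conjugate Gaussian models (Altamirano et al., 2024; Duran-Martin et al., 2024). Yang et al. (2026) prove a quadratic upper bound for DPS and a uniform bound for their robust diffusion posterior (RDP). They describe the PIF of DPS as unbounded, but prove no lower bound. Their uniform bound concerns a fixed weight function, whereas their experiments recalibrate the weights from the residuals.

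**On Strong Guidance.** A large outlier acts like a large guidance weight. Wu et al. (2024) study class guidance for Gaussian mixtures. Chidambaram et al. (2024) show that, for one-dimensional mixtures with compact support, strong guidance drives samples to the edge of a class. Porteous et al. (2026) give a Feynman–Kac formula for the bias of DPS relative to the true posterior. To our knowledge, the growth rate of the PIF has not been determined for any compactly supported prior.

**Contributions.**

- For every compactly supported prior, we reduce the quadratic upper bound to a linear one and prove a logarithmic lower bound. This characterizes the outlier-robust guidance rules.
- We prove the *two-thirds law* for convex bodies and manifolds, and give priors showing that neither general bound can be improved by a power of $M$.
- For smooth, strongly convex supports, we compute the leading constant of the PIF and the position of the contaminated sample. The two are governed by opposite sides of the support.

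## 2 Background

### 2.1 Bayesian Inverse Problems

Let $F\in\mathbb R^{d_y\times d}$. As in Yang et al. (2026), the prior $\pi$ has compact support $\mathcal X\subset\mathbb R^d$. Let $D$ be its diameter and $P$ the orthogonal projection onto the span of $\mathcal X-\mathcal X$. We assume $FP\neq0$, since otherwise $y$ carries no information. We fix a noiseless measurement $y_*\in F\mathcal X$ and write $|\cdot|$ for the Euclidean norm.

### 2.2 Diffusion Models for Inverse Problems

Consider the variance-preserving diffusion with a continuous schedule $\beta>0$, and put $\alpha(t)=\exp(-\int_0^t\beta)$. Let $p_t$ be the noised prior. Let $\hat x_0(x_t)=\mathbb E[x_0\mid x_t]$ be the Tweedie estimate and $J$ its Jacobian. The guided sampler starts from $x_T\sim\mathcal N(0,I)$ and runs

$$
dx_t=-\beta(t)\Big[\frac{x_t}{2}+\nabla\log p_t(x_t)+J^\top F^\top G\big(y-F\hat x_0(x_t)\big)\Big]dt+\sqrt{\beta(t)}\,d\bar w_t \tag{1}
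$$

backward to a time $\delta\in(0,T)$. We allow any Lipschitz *guidance field* $G:\mathbb R^{d_y}\to\mathbb R^{d_y}$ with $G(0)=0$. There are three main examples.

- **DPS:** $G(r)=r/\sigma_y^2$.
- **RDP with inverse multi-quadratic weights:** $G(r)_i=\sigma_y^{-2}c\,\chi(r_i/c)$, where $c$ is the threshold and $\chi(u)=u(2+u^2)/(2(1+u^2)^{3/2})$.
- **Quantile-calibrated RDP:** the same formula, with $c$ equal to the $\lceil qd_y\rceil$-th smallest of the $|r_i|$. Thus $c$ is held fixed when the loss is differentiated, and $G=0$ when $c=0$. This field is Lipschitz because $\chi'(u)$ and $\chi(u)-u\chi'(u)$ are bounded.

Write $p_\delta(\cdot\mid y)$ for the law of $x_\delta$. Following Yang et al. (2026), set

$$
\mathrm{PIF}(y)=D_{\mathrm{KL}}\big(p_\delta(\cdot\mid y_*)\,\|\,p_\delta(\cdot\mid y)\big),
$$

and call the sampler *outlier-robust* if $\sup_y\mathrm{PIF}(y)<\infty$. We ask:

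> *How fast does the influence of an outlier really grow, and which feature of the prior sets the rate?*

## 3 Influence of Outliers on the Diffusion Posterior

The answer is expressed through the force exerted by the outlier, its size and its direction:

$$
\xi=PF^\top G(y-y_*),\qquad M=|\xi|,\qquad n=\xi/M.
$$

Constants, including those hidden in $\lesssim$ and $\asymp$, may depend on $\pi,F,\beta,\delta,T$ and the Lipschitz constant of $G$. They do not depend on $y$, except through $n$ when we say that $n$ is fixed. All three theorems are proved in Appendix C.

### 3.1 Stability and Robustness for Every Prior

**Theorem 3.1.** *There is a constant $C$ such that, for all $y$,*

$$
C^{-1}\log(1+M)-C\;\le\;\mathrm{PIF}(y)\;\le\;C(1+M).
$$

*In particular, the PIF is bounded on a set of measurements if and only if $M$ is bounded on it.*

The quadratic bound of Yang et al. (2026) compares whole trajectories by Girsanov's theorem. The divergence between the two trajectory laws of DPS really is of order $M^2$. Our improvement comes from estimating the terminal density directly.

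### 3.2 The Two-Thirds Law

**Theorem 3.2.** *As $M\to\infty$, the following hold.*

*(a) If $\mathcal X$ is a convex body and $\pi$ has a density bounded above and away from zero on it, then*

$$
\mathrm{PIF}(y)\asymp M^{2/3}.
$$

*(b) If, for some $k$, $\pi(B(x,r))\gtrsim r^k$ for all $x\in\mathcal X$ and $r\le1$, then $\mathrm{PIF}(y)\le M^{2/3+o(1)}$.*

*(c) Let $\mathcal X$ be a smooth compact submanifold of positive dimension without boundary, and let $\pi$ be comparable to its volume measure. Fix $n$ such that $\langle n,\cdot\rangle$ is a Morse function on $\mathcal X$, as it is for almost every $n$. Then $\mathrm{PIF}(y)=M^{2/3+o(1)}$.*

*(d) If $\mathcal X$ is finite and $n$ is fixed, then $\mathrm{PIF}(y)\asymp\log^2M$.*

*(e) If $d=1$ and $\pi(x)\propto\exp(-(1-x^2)^{-a})$ on $(-1,1)$, with $a>0$, then $\mathrm{PIF}(y)\asymp M^{(2a+2)/(2a+3)}$.*

Part (e) realizes every exponent in $(2/3,1)$. Together with (d), it shows that neither bound in Theorem 3.1 can be improved by a power of $M$.

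**Where the exponent comes from.** The following heuristic guides the proofs. The force reaches the state through the Tweedie Jacobian, which is a rescaled conditional covariance. At distance $r$ beyond the edge of a density, this covariance is of order $r^{-2}$. Hence $\dot r\approx M/r^2$, and the state travels a distance of order $M^{1/3}$. To produce an ordinary output, the contaminated sampler must lie that far out on the opposite side and be carried across the support at the last moment. Such a Gaussian fluctuation costs $M^{2/3}$.

### 3.3 The Sharp Constant

**Assumption 3.3.** The support is a convex body whose boundary is smooth with positive principal curvatures. The density is $g(x)\,\mathrm{dist}(x,\partial\mathcal X)^a$, where $g$ is continuous and positive on $\mathcal X$ and $a\ge0$. If $d=1$, the support is an interval and the two endpoints may have different exponents $a$.

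Let $\nu_\pm$ be the value of $a+(d+1)/2$ at the boundary point with outer normal $\pm n$. Put

$$
\mathrm{snr}(t)=\frac{\alpha(t)}{1-\alpha(t)},\qquad S=\mathrm{snr}(\delta)-\mathrm{snr}(T),\qquad \kappa=\frac{\alpha(T)}{(1-\alpha(T))^2}.
$$

Define $\Gamma=\frac32\kappa v_0^2-3HS$, where $(v_0,H)$ is the unique positive solution of

$$
\kappa^2v_0\Big(H+\frac{v_0^2}{2}\Big)=1,\qquad \int_0^{v_0}\frac{\sqrt v\,dv}{2(H+v^2/2)^{3/2}}=S. \tag{2}
$$

**Theorem 3.4.** *Under Assumption 3.3, as $M\to\infty$,*

$$
\mathrm{PIF}(y)=(\Gamma+o(1))\,(\nu_-M)^{2/3},
$$

*and the contaminated sample satisfies*

$$
x_\delta=\frac{1-\alpha(\delta)}{\sqrt{\alpha(\delta)}}\,(3S\nu_+M)^{1/3}\,\big(n+o_{\mathbb P}(1)\big).
$$

*The constant $\Gamma$ is positive and tends to $3(2\kappa)^{-1/3}$ as $\delta\to0$.*

The size of the support, its curvature and the interior shape of the prior all disappear from the leading term. The sample is governed by the edge toward which the outlier pushes. The PIF is governed by the opposite edge.

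## 4 Result Analysis

(1) *DPS is not outlier-robust, and the cause is the Tweedie approximation.*

For DPS, $M$ is unbounded, so Theorem 3.1 confirms the claim of Yang et al. (2026). The exact Bayesian posterior behaves differently. Noised to time $\delta$, it is a mixture of the Gaussians $\mathcal N(\sqrt{\alpha(\delta)}\,x,(1-\alpha(\delta))I)$ over $x\in\mathcal X$. By joint convexity of the KL divergence, its PIF is at most $\mathrm{snr}(\delta)D^2/2$ for every $y$, even with a Gaussian likelihood.

(2) *Bounded guidance is necessary as well as sufficient.*

Let $G(r)_i=\psi(r_i)$, and choose a coordinate vector $e_i$ with $PF^\top e_i\ne0$. Contaminating this coordinate alone shows that $M$ is unbounded whenever $\psi$ is. Hence the sampler is outlier-robust exactly when $\psi$ is bounded.

For RDP with threshold $c$, we have $\sup_yM\asymp c$, and the Lipschitz constant of $G$ does not depend on $c$. For the priors in Theorem 3.2(a), the worst-case PIF is therefore of order $c^{2/3}$ as $c\to\infty$. The proof of Yang et al. (2026) gives $O(c^2)$.

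(3) *Quantile-calibrated RDP tolerates exactly $d_y-\lceil qd_y\rceil$ outliers.*

Let $y=y_*+\epsilon+o$, where $\epsilon$ is bounded and $o$ has $k$ nonzero entries. If $k\le d_y-\lceil qd_y\rceil$, then $G(o)=0$. Thus $M$ and the PIF are bounded uniformly in $o$.

For larger $k$, give $o$ the nonzero entries $\pm\lambda$, one of them in the coordinate $i$ above. Then $G(o)=\sigma_y^{-2}\chi(1)\,o$. After flipping the sign of $o_i$ if necessary, $M\asymp\lambda$ as $\lambda\to\infty$, as for DPS. The calibrated rule is therefore not outlier-robust in the uniform sense, and its breakdown point does not depend on the prior.

(4) *The influences of corrupted pixels add in the $\ell_{2/3}$ quasi-norm.*

Let $\pi$ be uniform on $[0,1]^d$ and $F=I$. Then DPS factorizes over coordinates. Applying Theorems 3.1 and 3.4 to each gives, as $|y-y_*|\to\infty$,

$$
\mathrm{PIF}(y)=(\Gamma+o(1))\,\sigma_y^{-4/3}\sum_i|y_i-y_{*,i}|^{2/3}.
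$$

At equal Euclidean norm, $k$ large outliers of equal size have asymptotically $k^{2/3}$ times the influence of one.

## 5 Conclusion

For compactly supported priors, the Tweedie Jacobian damps an outlier as the state leaves the support. This damping never makes unbounded guidance robust, but it always removes the quadratic growth. For regular priors the resulting exponent is $2/3$.

**Limitations.** The results concern the continuous-time sampler with exact scores, with the dimension and schedule fixed. A trained network need not reproduce the exact score far from the data. Only the linear upper bound is shown to extend to learned denoisers (Remark C.2). We do not know whether the general lower bound can be raised from $\log M$ to $\log^2M$.

## Appendix A. Review of the Techniques Used

The coordinates in Appendix B are those of stochastic localization (Eldan, 2013; Montanari, 2023). In them, the outlier drives gradient ascent on the mean of an exponential family. The same type of flow appears in softmax policy gradient methods, where its slowing near the boundary is well known (Mei et al., 2020). Bounding a log-density by stochastic control, as in Lemma C.1, is classical (Sheu, 1991). For uniform measures on convex bodies, the boundedness of $\theta^\top\Sigma\theta$ is the barrier property of Bubeck and Eldan (2015). We include a short proof of the crude form that we need.

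We use two standard facts about a Brownian motion $B$.

- **Drift bound** (Lehec, 2013). Adding an adapted drift $h$ to $B$ gives a law whose KL divergence from Wiener measure is at most $\frac12\mathbb E\int|h|^2$.
- **Schilder's theorem.** For a closed set $\mathcal S$ of paths, $\limsup_{R\to\infty}R^{-2}\log\mathbb P(B/R\in\mathcal S)\le-\inf_{w\in\mathcal S}\frac12\int|\dot w|^2$.

## Appendix B. Preliminaries on Tweedie's Formula

Set $s=\mathrm{snr}(t)-\mathrm{snr}(T)\in[0,S]$ and $\theta=\lambda x_t$, where $\lambda=\sqrt\alpha/(1-\alpha)$. The law of $x_0$ given $x_t$ is

$$
\pi_{s,\theta}(dx)\propto\exp\big(\langle\theta,x\rangle-\tfrac12(s+\mathrm{snr}(T))|x|^2\big)\,\pi(dx).
$$

Let $X$ have this law, with mean $m$ and covariance $\Sigma$. Then $\hat x_0=m$, $J=\lambda\Sigma$ and $\nabla\log p_t=\lambda m-x_t/(1-\alpha)$. Also $ds/dt=-\beta\lambda^2$ and $d\log\lambda/dt=-\beta(\frac12+\frac{\alpha}{1-\alpha})$. Substitution in (1) cancels the terms linear in $x_t$. Since $\Sigma=\Sigma P$, we obtain

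$$
d\theta_s=u_s(\theta_s)\,ds+dB_s,\qquad u=M\Sigma n+b,\qquad\theta_0\sim\mathcal N(0,\kappa I), \tag{3}
$$

where

$$
b=m+\Sigma F^\top\big[G(y-Fm)-G(y-y_*)\big].
$$

The field $b$ is bounded and Lipschitz in $(s,\theta)$, uniformly in $y$. If $M=0$, take any unit vector $n$ in the range of $P$.

Put $f=\langle n,m\rangle$ and $V=n^\top\Sigma n$. Then $\nabla f=\Sigma n$ and $V\le|\nabla f|$. Every first or second derivative $\partial f$ in $(s,\theta)$ is the covariance of $\langle n,X\rangle$ with a bounded function of $X$. Hence

$$
|\partial f|\le C\sqrt V. \tag{4}
$$

Variances under two probability measures with bounded density ratios are comparable, because $\mathrm{Var}\,Y=\min_a\mathbb E(Y-a)^2$. The covariance of $\pi$ is positive definite on the range of $P$. Therefore

$$
V_{s'}(\theta')\le e^{C(|s-s'|+|\theta-\theta'|)}V_s(\theta),\qquad V_s(\theta)\gtrsim e^{-C|\theta|}. \tag{5}
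$$

## Appendix C. Proof of Main Results

**Notation and setup.** Let $\mu_*$ and $\mu_y$ be the laws of $\theta_S$ for the measurements $y_*$ and $y$, so that $\mathrm{PIF}=D_{\mathrm{KL}}(\mu_*\|\mu_y)$. The clean drift is bounded, so $\mu_*$ is sub-Gaussian. Let $K$ be a centered ball of radius $r_0$ with $\mu_*(K)\ge1/2$. Data processing gives

$$
\mathrm{PIF}\ge\mu_*(K)\log\frac1{\mu_y(K)}-\log2. \tag{6}
$$

For upper bounds we use the *backward process*

$$
d\Theta_\tau=\big[-u_{S-\tau}(\Theta_\tau)+v_\tau(\Theta_\tau)\big]d\tau+dB_\tau,\qquad\Theta_0\sim\mu_*.
$$

The control $v$ is bounded, continuous and Lipschitz in space. It is zero unless specified. Unmarked time integrals run over $[0,S]$ along the process under discussion.

For either process, let $A=M\int V$, the distance that the outlier moves it along $\pm n$. Let $Z$ be one plus the norm of the starting point plus $\sup|B|+\sup|N|$. Here $N$ is a stochastic integral against $B$ with integrand of norm at most one, and is zero unless specified. In every case $\mathbb P(Z>z)\le Ce^{-z^2/C}$. Projecting the equations onto $n$ gives, respectively,

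$$
A\le|\theta_S|+CZ,\qquad A\le|\Theta_S|+CZ+\int|v|. \tag{7}
$$

Itô's formula for the bounded function $f$ gives, for either process when $v=0$,

$$
M\,\mathbb E\int|\nabla f|^2\le C. \tag{8}
$$

**Lemma C.1.** *For every control $v$,*

$$
\mathrm{PIF}\le\mathbb E\Big[\frac{|\Theta_S|^2}{2\kappa}+\frac12\int|v|^2+M\int|\Delta f|\Big]+C.
$$

*Proof.* Suppose first that $b$ is smooth in $\theta$ with bounded derivatives. The density of (3) solves $\partial_sp=\frac12\Delta p-\langle u,\nabla p\rangle-(\operatorname{div}u)p$. Let $\varphi$ be the density of $\mathcal N(0,\kappa I)$. With $v=0$, the Feynman–Kac formula reads

$$
\mu_y(\theta)=\mathbb E\Big[\varphi(\Theta_S)\exp\Big(-\int\operatorname{div}u\Big)\,\Big|\,\Theta_0=\theta\Big].
$$

For $y=y_*$ this shows that the density $\mu_*$ is at most $C$. For general $y$, introduce $v$ by Girsanov's theorem and apply Jensen's inequality:

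$$
-\log\mu_y(\theta)\le\mathbb E\Big[-\log\varphi(\Theta_S)+\frac12\int|v|^2+\int\operatorname{div}u\,\Big|\,\Theta_0=\theta\Big].
$$

Use $\operatorname{div}u\le M|\Delta f|+C$ and integrate against $\mu_*$.

For Lipschitz $b$, mollify in $\theta$. This preserves its bound and its Lipschitz constant, and the processes converge uniformly by Gronwall's inequality. The bound on $\mu_*$ passes to the limit. So does the conclusion, because the KL divergence is weakly lower semicontinuous. ∎

### C.1 Proof of Theorem 3.1

**Upper bound.** By Cauchy–Schwarz and (8),

$$
\mathbb E|\Theta_S|^2\le C+CM^2\,\mathbb E\int|\nabla f|^2\le C(1+M).
$$

Since $\Delta f$ is bounded, Lemma C.1 gives the claim.

**Lower bound.** We may assume that $M$ is large. The sampler spends little time near $K$, and we must show that the terminal time is not exceptional.

By (8), $\mathbb E\int V^2\le C/M$. By (5), it follows that $\int\mathbb P(|\theta_s|\le r_0+1)\,ds\le C/M$. Hence some $s'\in[S-M^{-7/8},S]$ satisfies

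$$
\mathbb P(|\theta_{s'}|\le r_0+1)\le CM^{-1/8}. \tag{9}
$$

Write $S/s'=1+\eta$, so that $\eta\le CM^{-7/8}$. The accelerated process $\tilde\theta_s=\theta_{(1+\eta)s}$, for $s\le s'$, can be realized with driving noise $B+\sqrt\eta\,B'$, where $B$ and $B'$ are independent Brownian motions. To remove the extra noise, define

$$
d\zeta=-M^{3/4}\zeta\,ds+\sqrt\eta\,dB',\qquad\zeta_0=0.
$$

Then $\tilde\theta-\zeta$ solves (3) with the additional adapted drift

$$
h_s=(1+\eta)\,u_{(1+\eta)s}(\tilde\theta_s)-u_s(\tilde\theta_s-\zeta_s)+M^{3/4}\zeta_s.
$$

Put $\tilde V=V_{(1+\eta)s}(\tilde\theta_s)$. By (4) and (5),

$$
|h_s|\le C\big(1+M\tilde V^{1/2}e^{C|\zeta_s|}\big)(\eta+|\zeta_s|)+M^{3/4}|\zeta_s|.
$$

Each coordinate of $\zeta_s$ is a centered Gaussian of variance at most $\eta M^{-3/4}$, and $\mathbb E\int_0^{s'}\tilde V^2\le C/M$. Cauchy–Schwarz therefore gives

$$
\mathbb E\int_0^{s'}|h_s|^2\,ds\lesssim M^{3/2}\big(\eta^2+\eta M^{-3/4}\big)\lesssim M^{-1/8}.
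$$

A solution of (3) is a measurable function of its starting point and its driving path. By the drift bound and Pinsker's inequality, the laws of $\tilde\theta_{s'}-\zeta_{s'}$ and $\theta_{s'}$ are within $CM^{-1/16}$ in total variation.

Now $\tilde\theta_{s'}\sim\mu_y$ and $\mathbb P(|\zeta_{s'}|>1)\le C/M$. Thus (9) gives $\mu_y(K)\le CM^{-1/16}$, and (6) completes the proof. ∎

**Remark C.2.** The upper bound uses only that the denoiser is bounded, with bounded continuous derivatives of orders one and two. It therefore holds for every learned denoiser with these properties, with $P$ replaced by $I$.

### C.2 Proof of Theorem 3.2

**Lemma C.3.** *Let $1<\gamma\le2$, let $M$ be large, and put $R=M^{1/(1+\gamma)}$. Suppose that $\theta^\top\Sigma\theta\lesssim(1+|\theta|)^{2-\gamma}$ for all $s,\theta$. Then:*

1. *$\mathrm{PIF}\lesssim R^2$.*
2. *On the event $\{\theta_S\in K\}$, we have $\sup_s|\theta_s|\le C(R+Z)$.*
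3. *If also $V\gtrsim(1+|\theta|)^{-\gamma'}$ with $\gamma\le\gamma'\le2$, then $\mathrm{PIF}\gtrsim R^{2(1+\gamma-\gamma')}$.*

*Proof.* The key is the Cauchy–Schwarz inequality

$$
|\theta^\top\Sigma n|\le(\theta^\top\Sigma\theta)^{1/2}V^{1/2}. \tag{10}
$$

It controls radial motion by motion along $n$, which is limited by (7).

*Part 1.* Let $Q^2=1+\sup_\tau\mathbb E|\Theta_\tau|^2$, which is finite. By (7), $\mathbb EA\le CQ$. Itô's formula for $|\Theta|^2$ gives

$$
Q^2\le CQ+2M\,\mathbb E\int|\Theta^\top\Sigma n|. \tag{11}
$$

By (10) and Jensen's inequality, the last term is at most $CQ^{1-\gamma/2}(MQ)^{1/2}$. Hence $Q\le CR$. By (4),

$$
M\,\mathbb E\int|\Delta f|\le C(M\,\mathbb EA)^{1/2}\le CR^{1+\gamma/2}\le CR^2.
$$

Now apply Lemma C.1.

*Part 2.* Apply Itô's formula to $\rho=(R^2+|\theta|^2)^{1/2}$, and let $N$ be its martingale part. By (10), the outlier contributes a drift of at most $CMR^{-\gamma/2}\sqrt V$. The other drift terms are bounded. Thus

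$$
\sup_s|\theta_s|\le R+CZ+CR^{-\gamma/2}\sqrt{MA}=R+CZ+C\sqrt{RA}.
$$

On $\{\theta_S\in K\}$, (7) gives $A\le CZ$, which proves the claim.

*Part 3.* On the same event, part 2 gives $CZ\ge A\gtrsim M(R+Z)^{-\gamma'}$. Either $Z\ge R$ or $Z\gtrsim MR^{-\gamma'}$. In both cases $Z\gtrsim R^{1+\gamma-\gamma'}$. The tail bound for $Z$ and (6) finish the proof. ∎

We now check the hypotheses. By comparison of variances, we may drop the quadratic factor in $\pi_{s,\theta}$ and replace $\pi$ by a comparable measure. By (5), only large $|\theta|$ matters.

Let $x_\theta$ maximize $\langle\theta,\cdot\rangle$ on $\mathcal X$. Set $h(x)=\langle\theta,x_\theta-x\rangle\ge0$ and

$$
W=\mathbb E\,e^{h(X)/2}=\frac{\int e^{-h/2}\,d\pi}{\int e^{-h}\,d\pi}.
$$

Markov's inequality gives $\mathbb P(h(X)>2\log W+z)\le e^{-z/2}$. Therefore

$$
\theta^\top\Sigma\theta\le\mathbb E\,h(X)^2\le C(1+\log W)^2. \tag{12}
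$$

**(a)** Take $\pi$ uniform. The map $x\mapsto(x+x_\theta)/2$ sends $\mathcal X$ into itself and halves $h$. Hence $W\le2^d$, and $\theta^\top\Sigma\theta$ is bounded.

For the lower bound on $V$, choose a ball $B(x_1,r_1)\subset\mathcal X$. Put $\lambda=1/(2+|\theta|)$ and

$$
X_\pm=(1-\lambda)X+\lambda(x_1\pm r_1n).
$$

Both points lie in $\mathcal X$, within $\lambda D$ of $X$. Their densities are therefore at most $2^de^D$ times that of $X$. This gives $\mathbb E\langle n,X_\pm-\mathbb EX\rangle^2\lesssim V$. Since $\langle n,X_+-X_-\rangle=2\lambda r_1$, we get $V\gtrsim\lambda^2$. Apply Lemma C.3 with $\gamma=\gamma'=2$.

**(b)** Integration over $B(x_\theta,1/(1+|\theta|))$ gives $W\lesssim(1+|\theta|)^k$. By (12), part 1 of Lemma C.3 applies for every $\gamma\in(1,2)$.

**(c)** The hypothesis of (b) holds with $k=\dim\mathcal X$. It suffices to prove $V\gtrsim|\theta|^{-2}$, and then to let $\gamma\uparrow2$ with $\gamma'=2$.

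Take $\pi$ to be normalized volume, and use intrinsic derivatives and balls. Put $g=\langle n,\cdot\rangle$ and $r=|\theta|^{-1/2}$. Integration by parts gives $\mathbb E|\nabla h(X)|^2=\mathbb E\,\Delta h(X)\le C|\theta|$. Thus, for a suitable $C$, the set $\Omega=\{|\nabla h|\le C/r\}$ contains $X$ with probability at least $1/2$. For $x\in\Omega$, we have $h\le h(x)+C$ on $B(x,r)$.

Since $g$ is Morse, $|\nabla g|+|\nabla^2g|$ is bounded away from zero. Taylor's theorem and the equivalence of norms on quadratic polynomials give

$$
\int_{B(x,r)}(g-a)^2\,d\pi\gtrsim r^{k+4}
$$

for all $x\in\mathcal X$ and $a\in\mathbb R$. By Fubini's theorem,

$$
r^k\int(g-a)^2e^{-h}\,d\pi\gtrsim\int_\Omega\Big(\int_{B(x,r)}(g-a)^2e^{-h}\,d\pi\Big)\pi(dx)\gtrsim r^{k+4}\int_\Omega e^{-h}\,d\pi.
$$

Hence $V\gtrsim r^4=|\theta|^{-2}$.

**(d)** Let $p_i$ be the mass of the atom $x_i$ under $\pi_{s,\theta}$, and put $x_{ij}=x_i-x_j$. For any function $g$,

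$$
\mathrm{Cov}\big(\langle n,X\rangle,g(X)\big)=\frac12\sum_{i,j}p_ip_j\langle n,x_{ij}\rangle\big(g(x_i)-g(x_j)\big).
$$

For fixed $n$, we have $|\langle n,x_{ij}\rangle|\le C\langle n,x_{ij}\rangle^2$. Hence $|\nabla f|+|\Delta f|\le CV$. Also $p_ip_j\le Ce^{-|\langle\theta,x_{ij}\rangle|}$. Splitting the sum at $|\langle\theta,x_{ij}\rangle|=2\log M$ gives

$$
|\theta^\top\Sigma n|\le CV\log M+C/M.
$$

Inequalities (7) and (11), which hold for every prior, now give $Q\le C\log M$. Since $M\,\mathbb E\int|\Delta f|\le C\,\mathbb EA\le CQ$, Lemma C.1 proves the upper bound.

For the lower bound, on $\{\theta_S\in K\}$ we have $\sup|\theta_s|\le C(Z+A)\le CZ$. By (5), $CZ\ge A\gtrsim Me^{-CZ}$, so $Z\gtrsim\log M$. Apply (6).

**(e)** Let $U=(1-x^2)^{-a}$. The log-concave density proportional to $e^{\theta x-U}$ has its mode at distance of order $|\theta|^{-1/(a+1)}$ from an endpoint. There $U''\asymp|\theta|^\gamma$, with $\gamma=(a+2)/(a+1)$. This estimate persists within distance $|\theta|^{-\gamma/2}$ of the mode, which is much less than the distance to the endpoint.

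The density is therefore comparable to its maximum on this window. By convexity of $U$, it decays exponentially on the same scale outside the window. Hence $V\asymp|\theta|^{-\gamma}$, and Lemma C.3 applies with $\gamma'=\gamma$. ∎

### C.3 Proof of Theorem 3.4

**Step 1: the covariance far from the support.** Write $\theta=r\omega$ with $|\omega|=1$. Let $x_\omega$ be the boundary point with outer normal $\omega$, and let $\mathrm{II}$ be the second fundamental form there. Use the coordinates

$$
X=x_\omega-(h/r)\,\omega+X'/\sqrt r,\qquad X'\perp\omega.
$$

Up to normalization, the density of $(h,X')$ is dominated by $Ce^{-h}h^a\mathbf 1\{|X'|^2\le Ch\}$. Along any sequence on which $r\to\infty$ and $(s,\omega)$ converges, it tends to a multiple of

$$
e^{-h}\big(h-\tfrac12X'^\top\mathrm{II}\,X'\big)^a\,\mathbf 1\big\{h>\tfrac12X'^\top\mathrm{II}\,X'\big\}.
$$

In this limit, $X'\sim\mathcal N(0,\mathrm{II}^{-1})$, the variable $h$ is Gamma with shape $\nu=a+(d+1)/2$, and the two are uncorrelated. By dominated convergence, uniformly in $s$, $\omega$ and unit vectors $e\perp\omega$,

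$$
\omega^\top\Sigma\omega=\frac{\nu+o(1)}{r^2},\qquad e^\top\Sigma e\asymp\frac1r,\qquad e^\top\Sigma\omega=o(r^{-3/2}).
$$

Write $n=\omega\cos\phi+e\sin\phi$, omitting the second term if $d=1$. Then

$$
V=(1+o(1))\Big(\frac{\nu\cos^2\phi}{r^2}+e^\top\Sigma e\,\sin^2\phi\Big),\qquad \omega^\top\Sigma n=\frac{\nu\cos\phi}{r^2}+o(V).
$$

In particular, Lemma C.3 applies with $\gamma=\gamma'=2$, and

$$
\pm\,\omega^\top\Sigma n\le\nu_\pm r^{-2}+o(V)\qquad(r\to\infty). \tag{13}
$$

Fix a sign, a small $\varepsilon>0$ and $L<\infty$. Put $R=(\nu_\pm M)^{1/3}$ and $z=\pm\langle n,\theta\rangle/R$. For large $M$ and $|\theta|\le LR$, we claim that

$$
\frac{MV}{R}\ge\frac{1-\varepsilon}{z^2}\quad\text{if }z\ge\varepsilon,\qquad\qquad\frac{MV}{R}\ge\frac{c_0}{\varepsilon^2}\quad\text{if }|z|\le2\varepsilon, \tag{14}
$$

where $c_0>0$ does not depend on $\varepsilon$ or $L$.

If $r\ge\varepsilon R$ and $\sin^2\phi\ge r^{-1/2}$, then $V\gtrsim r^{-3/2}$. Hence $MV/R\to\infty$, and both claims hold. Outside this case, $z\ge\varepsilon$ forces $r=(1+o(1))Rz$, which gives the first claim. Likewise $|z|\le2\varepsilon$ forces $r\le4\varepsilon R$, and $V\gtrsim(1+r)^{-2}$ gives the second.

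**Step 2: the optimal path.** The first equation in (2) makes $H$ decrease from $\infty$ to $0$ as $v_0$ increases over $(0,(2/\kappa^2)^{1/3})$. The integral then increases from $0$ to $\infty$. So (2) has a unique positive solution.

Define $\bar v$ and $\bar z$ by

$$
\dot{\bar v}=-2\bar v^{-1/2}\big(H+\bar v^2/2\big)^{3/2},\qquad\bar v(0)=v_0,\qquad\bar z^{-2}=H/\bar v+\bar v/2.
$$

Both are positive on $[0,S)$ and vanish at $S$. Differentiation and (2) give

$$
\dot{\bar v}=-2\bar v\bar z^{-3},\qquad\dot{\bar z}=\bar v-\bar z^{-2},\qquad\bar z(0)=\kappa v_0.
$$

Integrating $(\bar v\bar z)'=\bar v^2-3\bar v\bar z^{-2}=-3H-\bar v^2/2$ yields

$$
2\Gamma=\kappa v_0^2+\int\bar v^2=3\int\bar v\bar z^{-2}. \tag{15}
$$

Thus $\Gamma>0$. As $\delta\to0$, we have $S\to\infty$, while (2) gives $S\le CH^{-3/4}$ with an absolute constant. Hence $H\to0$, $HS\to0$ and $v_0^3\to2/\kappa^2$. This proves the stated limit of $\Gamma$.

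**Step 3: upper bound on the PIF.** Take $R=(\nu_-M)^{1/3}$. Define the control and a barrier by

$$
v_\tau(\theta)=-R\,\bar v(S-\tau)\frac{\theta}{\max(|\theta|,1)},\qquad\ell(\tau)=R\big(\bar z(S-\tau)+\varepsilon\big).
$$

While $|\Theta|\ge\ell$, (13) bounds the drift of $|\Theta|$ by

$$
R\bar z^{-2}-R\bar v+o(1)MV+C=\dot\ell+o(1)MV+C,
$$

where $o(1)$ is deterministic. Let $N=\int\langle\Theta,dB\rangle/\max(|\Theta|,1)$. Integrate from the last time at which $|\Theta|\le\ell$, or from time zero if there is none. This gives, for all $\tau$,

$$
|\Theta_\tau|\le\ell(\tau)+o(1)A+CZ.
$$

Together with (7), this implies $A\le C(R+Z)$, and therefore

$$
|\Theta_\tau|\le\ell(\tau)+o(R)+CZ. \tag{16}
$$

Next, $\Delta f=\mathrm{Cov}(\langle n,X\rangle,|X-m|^2)$, so $|\Delta f|\le D(V\operatorname{tr}\Sigma)^{1/2}$. The trace vanishes at infinity by Step 1, and $V$ is bounded below on compact sets. Hence $|\Delta f|\le\varepsilon\sqrt V+C_\varepsilon V$, and

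$$
M\,\mathbb E\int|\Delta f|\le\varepsilon(SM\,\mathbb EA)^{1/2}+C_\varepsilon\,\mathbb EA\le C\varepsilon R^2+o(R^2).
$$

Lemma C.1 and (16) now give

$$
\limsup_{M\to\infty}\frac{\mathrm{PIF}}{R^2}\le\frac{(\kappa v_0+\varepsilon)^2}{2\kappa}+\frac12\int\bar v^2+C\varepsilon.
$$

By (15), the right side tends to $\Gamma$ as $\varepsilon\to0$.

**Step 4: lower bound on the PIF.** Keep the same $R$. Put $z_s=-\langle n,\theta_s\rangle/R$ and $w_s=-\langle n,B_s\rangle/R$, so that

$$
dz=dw-(MV/R)\,ds+O(1/R)\,ds.
$$

We split the event $\{\theta_S\in K\}$ into three cases.

*Case 1: $\sup|\theta_s|>LR$.* By part 2 of Lemma C.3, we can choose $L$ so that this case has probability at most $e^{-2\Gamma R^2}$ for large $M$. In the remaining cases, (14) holds along the whole path.

*Case 2: $\inf z<-2\varepsilon$.* Since $z_S\ge-r_0/R$, the path crosses $[-2\varepsilon,-\varepsilon]$ upward during some interval $[s,s']$, staying inside it. By (14), for large $M$,

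$$
w_{s'}-w_s\ge\varepsilon+\tfrac12c_0\varepsilon^{-2}(s'-s).
$$

Paths with such an increment form a closed set. On this set, Cauchy–Schwarz and the AM–GM inequality give $\frac12\int\dot w^2\ge c_0/\varepsilon$. By Schilder's theorem, this case has probability at most $e^{-2\Gamma R^2}$ when $\varepsilon$ is small and $M$ is large.

*Case 3: $\inf z\ge-2\varepsilon$.* Consider

$$
Y=v_0z_0+\int\bar v\,dw.
$$

By (15), $Y$ is a centered Gaussian of variance $2\Gamma/R^2$. Since $\bar v(S)=0$, integration by parts gives

$$
Y=\int\bar v\Big(\frac{2z}{\bar z^3}+\frac{MV}{R}\Big)+O(1/R).
$$

For $z>0$, AM–GM gives $2z\bar z^{-3}+z^{-2}\ge3\bar z^{-2}$. Also $\int2\bar v\bar z^{-3}=v_0$. Hence (14) implies

$$
Y\ge\int\bar v\,\min\big\{3(1-\varepsilon)\bar z^{-2},\;c_0\varepsilon^{-2}\big\}-2\varepsilon v_0-O(1/R).
$$

Let $M\to\infty$ and then $\varepsilon\to0$. By monotone convergence and (15), the right side tends to $2\Gamma$. The Gaussian tail bound for $Y$, together with the first two cases, gives

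$$
\mu_y(K)\le e^{-(\Gamma-o(1))R^2}.
$$

By (6), $\liminf\mathrm{PIF}/R^2\ge\mu_*(K)\,\Gamma$. Finally let $r_0\to\infty$.

**Step 5: position of the sample.** Now take $R=(\nu_+M)^{1/3}$. Apply the barrier argument of Step 3 to (3), with no control and with $\ell(s)=R((3s)^{1/3}+\varepsilon)$. It shows that, with probability tending to one,

$$
|\theta_s|\le R\big((3s)^{1/3}+2\varepsilon\big)\qquad\text{for all }s. \tag{17}
$$

Since $V\ge0$, we also have $\langle n,\theta_s\rangle\ge-CZ\ge-\varepsilon R$ for all $s$, with probability tending to one. On these events, (14) gives

$$
\frac{\langle n,\theta_S\rangle}{R}\ge\int_0^S\min\Big\{\frac{1-\varepsilon}{((3s)^{1/3}+2\varepsilon)^2},\;\frac{c_0}{\varepsilon^2}\Big\}\,ds-\varepsilon.
$$

The right side tends to $(3S)^{1/3}$ as $\varepsilon\to0$. Together with (17), this proves that $\theta_S/R-(3S)^{1/3}n\to0$ in probability. Returning from $\theta_S$ to $x_\delta$ completes the proof. ∎
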